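# Making a Decision Scenario Welldefined: Deterministic Dialogues Near the Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial influence diagram leaves the temporal order of some decisions and observations open. It is ambiguous if the optimal strategy depends on how the order is completed, and Nielsen and Jensen proposed to remove such ambiguity in a dialogue with the user. We study how long this dialogue must be. For diagrams with additive utilities, no-forgetting and unrestricted finite state spaces, the completions split uniquely into maximal welldefined scenarios. Suppose there are $N$ scenarios, and $n$ decisions and observable variables in all. Then $\log_2 N$ questions of the form "does $X$ precede $Y$?" are necessary in the worst case. For every $0<\delta\le1$, a deterministic dialogue needs at most $(1+\delta)\log_2N+O(\delta^{-1}n(\log\log n)^3)$ of them.

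The upper bound follows from a general theorem: every comparison tree with $N$ leaves on $n$ keys can be simulated deterministically within this number of comparisons, whatever its depth. Only questions are counted. We do not give an efficient method for selecting them.

## 1 INTRODUCTION

An influence diagram (ID) presupposes that the modeller has fixed the order of all decisions and observations, although much of that order may have no bearing on the solution. [Nielsen and Jensen, 1999] therefore introduced the *partial influence diagram* (PID) and studied when a PID is *welldefined*. They also suggested that a system should guide the user from an ambiguous diagram to a welldefined one.

This raises a quantitative question: how much of the temporal order must the user supply? The whole order can be obtained with $O(\log e)$ precedence questions, where $e$ is the number of admissible orders [Kahn and Saks, 1984]. However, this recovers all the detail that the PID was meant to omit. The natural target is $\log N$, where $N$ counts only the essentially different completions.

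There are two obstacles. First, the required past of a decision can change when two decisions are swapped harmlessly, so it does not identify a scenario. We give rules that do. They yield a dialogue with exactly $N$ outcomes.

Second, a dialogue with few outcomes may be long. When the task is to identify one of $N$ *total* orders, $\log N+2n$ comparisons suffice [Fredman, 1976]. A scenario is only a partial order, and a question asked to shorten the dialogue may reveal nothing about it. This difficulty is known from local sorting and set maxima [Graham et al., 1980], for which [Goddard et al., 1993] gave optimal randomized algorithms. A deterministic $O(n\log\log n)$ bound for set maxima, which also covers the verification of any number of proposed maxima, appeared recently [arXiv:2612.43638]. These bounds are sharper than ours for the problems they address, but there the sets to be examined are known in advance. In a PID, the pairs that matter depend on earlier answers.

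We prove that *every* comparison tree with $N$ leaves can be simulated deterministically with

$$(1+\delta)\log N+O\big(\delta^{-1}n(\log\log n)^3\big)$$

comparisons. To our knowledge, no deterministic $o(n\log n)$ bound was known even for general trees with $2^{O(n)}$ leaves.

Section 2 fixes the terminology and states the results on IDs that we use. Section 3 identifies the scenarios of a PID, and Section 4 constructs the short dialogue. All logarithms are binary.

## 2 PARTIAL INFLUENCE DIAGRAMS

Let $G$ be a directed acyclic graph over chance, decision and value nodes. Value nodes have no children. Informational arcs are left out, so decision nodes have no parents. Let $V$ consist of the decisions and the observable chance variables, and put $n=|V|$. The other chance variables are never observed.

**Definition 1.** A *PID* consists of $G$ and a strict partial order $\prec$ on $V$ in which every decision precedes its descendants in $V$. An *admissible order* is a total order extending $\prec$. A *realization* specifies finite state spaces, conditional probability functions and utility functions. The total utility is the sum of the utility functions.

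### 2.1 EVALUATION

An admissible order $<$ turns a PID into an ID with an arc $(X,D)$ for every decision $D$ and every $X<D$. Let $\mathrm{obs}(D)$ be the set of chance variables preceding $D$. By substituting earlier decision functions into later ones, we can write a strategy as a *plan*, in which each $D$ is a function of $\mathrm{obs}(D)$. A plan has the same expected utility under every order for which it is feasible.

**Definition 2.** A PID is *welldefined* if every realization has a plan that is optimal under all admissible orders.

This is the notion of [Nielsen and Jensen, 1999], phrased so as to allow ties.

Given $<$, visit the decisions in reverse order. At $D$, delete the arcs from those parents that are d-separated from the value descendants of $D$, given $D$ and its other parents. Call the resulting graph $R$, and let $\mathrm{req}(D)$ be the parents of $D$ in $R$. We use two published results.

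**Fact 1** [Nilsson and Lauritzen, 2000, Section 3]. The ID is soluble and $R$ is its minimal reduction. Every realization has an optimal strategy in which each $D$ depends only on $\mathrm{req}(D)$.

**Fact 2** [van Merwijk et al., 2022, Theorem 7]. If an arc from a chance node to a decision belongs to the minimal reduction of a soluble diagram, then deleting that arc from the diagram strictly lowers the maximum expected utility of some realization.

Optimal strategies may be taken deterministic, since expected utility is linear in each randomized decision function.

The sets $\mathrm{req}(D)$ can be found with the Bayes-ball of [Shachter, 1998]. A node is reached *from below* when it gets the ball from a child, and *from above* when it gets it from a parent. Start nodes count as reached from below.

**Rule 1.** A ball for $D$ moves along the arcs of $G$ as follows.

- A value node, or a chance node outside $\mathrm{obs}(D)$, passes it to its children. If reached from below, it also passes it to its parents.
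- A node in $\mathrm{obs}(D)$ passes it to its parents if reached from above, and stops it otherwise.

The *standard ball* for $D$ starts at the value descendants of $D$ in $R$. A decision $Y>D$ passes it to $\mathrm{req}(Y)$, and other decisions stop it. Then $\mathrm{req}(D)$ is the set of predecessors of $D$ that are reached. We have omitted Shachter's downward moves into and out of later decisions. They lead only to descendants of those decisions, where the ball cannot turn upward.

## 3 THE SCENARIOS OF AN AMBIGUOUS DIAGRAM

### 3.1 SCENARIOS AND DIALOGUES

**Definition 3.** A *refinement* of a PID is obtained by extending $\prec$, and we identify it with its set of admissible orders. A *scenario* is a welldefined refinement that is maximal under inclusion of these sets.

**Definition 4.** A *dialogue* is a deterministic procedure that asks questions "$X<Y$?", with $X,Y\in V$, about a fixed unknown total order. Its *transcript* is the sequence of questions and answers. It *resolves* a PID if, for every admissible order, $\prec$ together with the answers gives a welldefined refinement.

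Thus a dialogue is a comparison tree, and its transcripts are the leaves.

### 3.2 NEEDED OBSERVATIONS - EXAMPLES AND RULES

**Example 1.** Take utility functions $\psi_1(A,D_1)$ and $\psi_2(D_1,D_2)$, with $\prec$ empty. The orders $A<D_1<D_2$ and $A<D_2<D_1$ have the same feasible plans. Yet $\mathrm{req}(D_2)$ is $\{D_1\}$ in the first and $\{A\}$ in the second. What the orders share is that $D_2$ ultimately depends on $A$. □

We therefore treat decisions as deterministic functions of chance variables, an idea also used in [Lee and Bareinboim, 2020]. Given sets $M(D)\subseteq\mathrm{obs}(D)$, let $H$ be $G$ with arcs added from $M(D)$ to $D$ for every $D$.

**Rule 2.** The *plan ball* for $D$ starts at the value descendants of $D$ in $H$ and obeys Rule 1. Every decision $Y$ that it reaches passes it to $M(Y)$. Starting from empty sets, add to $M(D)$ every member of $\mathrm{obs}(D)$ reached by the plan ball for $D$, and repeat until nothing changes.

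The rule is monotone, so it produces the least family $M$ closed under it. It can be run as a dialogue that asks "$A<D$?" when the ball for $D$ first reaches an observable $A$. We call this the *ball dialogue*.

Let $C(D)$ be the set of chance variables with a directed path to $D$ in $R$ whose intermediate nodes are all decisions.

**Lemma 1.** *$M(D)=C(D)$ for every decision $D$.*

*Proof.* To prove $M\subseteq C$, run the plan ball for $D$ with $C$ in place of $M$. We claim that each of its visits is also made by the standard ball, in the same direction, or is a visit from below to a member of $C(D)$, where the ball stops.

Its start nodes are start nodes of the standard ball, so only a move from a decision $Y$ to some $A\in C(Y)$ needs checking. The standard ball climbs the path from $Y$ towards $A$. It either reaches $A$ or stops at a decision in $\{D\}\cup\mathrm{req}(D)$, and in the second case $A\in C(D)$. This proves the claim. Hence $C$ is closed under Rule 2, and $M\subseteq C$.

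For the converse, let $U(D)$ be the value descendants of $D$ in $H$. Call $X$ and $Y$ *linked* if $U(X)\cap U(Y)\neq\emptyset$. Let $\Gamma(D)$ consist of $D$ and the decisions joined to it by a sequence of links among decisions $\ge D$. Note that $Y\in\Gamma(D)$ implies $\Gamma(Y)\subseteq\Gamma(D)$. We establish four statements.

*(a) If the plan ball for $Y$ reaches a decision $X$, then $X$ and $Y$ are linked.* By induction on the moves, every node reached from below belongs to $U(Y)$ or is an $H$-ancestor of a member. At an upward turn this holds because the turning node belongs to $M(Y)$, and $U(Y)\ne\emptyset$.

*(b) For $Y\in\Gamma(D)$ there are $D=Y_0,\dots,Y_k=Y$ in $\Gamma(D)$ such that the plan ball for $Y_i$ reaches $Y_{i+1}$.* Take a shortest sequence of links. The ball for $Y_i$ climbs an $H$-path from a shared value node towards $Y_{i+1}$. If it is stopped, the stopping node lies in $M(Y_i)$, so $Y_i$ is an $H$-descendant of $Y_{i+1}$. Then $Y_{i+1}<Y_i$, which forces $i>0$. Also $U(Y_i)\subseteq U(Y_{i+1})$, so $Y_{i-1}$ is linked to $Y_{i+1}$. This contradicts minimality.

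*(c) If $Y\in\Gamma(D)$ and $A\in M(Y)$, then either $A\in M(D)$, or $A$ is reached from below by the plan ball for some $Y'\in\Gamma(D)$ with $A\notin\mathrm{obs}(Y')$.* Go backwards through the sequence in (b). If $A\in M(Y_{i+1})$, the ball for $Y_i$ reaches $A$ from below, and $A\in M(Y_i)$ unless $A\notin\mathrm{obs}(Y_i)$. In particular, $M(Y)\cap\mathrm{obs}(D)\subseteq M(D)$.

*(d) Every visit of the standard ball for $D$ is made, in the same direction, by the plan ball for some member of $\Gamma(D)$.* Together with (a) and (c), this statement for $D$ implies:

- (d1) every chance variable in $\mathrm{req}(D)$ belongs to $M(D)$;
- (d2) every decision $X\in\mathrm{req}(D)$ is linked to a member of $\Gamma(D)$, and $M(X)\subseteq M(D)$.

We prove (d) by backward induction on $D$. Let $X',X$ be consecutive decisions on a directed $R$-path from $D$. If $X'\in\mathrm{req}(X)$, then (d2) for $X$ gives $X\in\Gamma(X')$. Otherwise (d1) shows that $M(X)$ contains a $G$-descendant of $X'$. Then $\emptyset\ne U(X)\subseteq U(X')$, and again $X\in\Gamma(X')$. So all decisions on the path lie in $\Gamma(D)$, which covers the start nodes.

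Now suppose the standard ball and the plan ball for $Y\in\Gamma(D)$ make the same visit to a node $Z$. The standard ball can make additional moves in only two cases.

- If $Z\in\mathrm{obs}(Y)\setminus\mathrm{obs}(D)$, then $Z\in M(Y)$. By (c), the ball for some member of $\Gamma(D)$ passes from $Z$ to all its parents and children.
- If $Z>D$ is a decision, then $Z\in\Gamma(D)$ by (a). The chance variables in $\mathrm{req}(Z)$ lie in $M(Z)$ by (d1), so the ball for $Y$ reaches them. The decisions in $\mathrm{req}(Z)$ are covered by (d) for $Z$.

This proves (d). Applying (d1) and (d2) along the paths that define $C(D)$ gives $C\subseteq M$. □

**Theorem 1.** *The scenarios of a PID partition its admissible orders. Two orders belong to the same scenario if and only if the ball dialogue has the same transcript on both.*

*Proof.* Call the set of admissible orders with a given transcript a class. A class is a refinement, and all its orders have the same family $M$. By Fact 1 and Lemma 1, each of these orders has an optimal plan in which $D$ depends only on $M(D)$. Such a plan is feasible throughout the class. The maximum expected utility is therefore constant on the class, and the plan is optimal throughout. So every class is welldefined.

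Now let a refinement meet two classes. The extensions of a partial order are connected by swaps of neighbours, so the refinement contains two orders that differ by one swap and have different transcripts. The swapped pair must be asked about under both orders. It therefore consists of a chance variable $A$ and a decision $D$.

In the order with $A$ immediately before $D$ we have $A\in M(D)=C(D)$. No decision lies between them, so $A\in\mathrm{req}(D)$. The swap deletes exactly the arc $(A,D)$. By Fact 2 it lowers the maximum expected utility of some realization, so the refinement is not welldefined. Hence the classes are the scenarios. □

The next examples show that the ball dialogue may be far longer than $\log N$, and that $\log N$ itself is not always attainable.

**Example 2.** Take a $d$-regular bipartite graph between independent observations and decisions, with a utility function $\psi(A,D)$ for each edge and $\prec$ empty. The scenarios correspond to the acyclic orientations of the graph. These are determined by their indegrees, so $\log N\le n\log(d+1)$. For $d=\lceil\log n\rceil$ this is $O(n\log\log n)$, whereas both the ball dialogue and sorting use $\Theta(n\log n)$ questions. □

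**Example 3.** Take unobserved variables $S_0,\dots,S_{n-1}$, observations $A_1,\dots,A_{n-1}$ where $A_j$ has parents $S_{j-1}$ and $S_j$, and a utility function $\psi(D,S_0)$. Let $\prec$ be empty. A scenario records the least $j$, if any, with $D<A_j$. Thus $N=n$, but establishing that all $A_j$ precede $D$ takes $n-1$ questions. □

## 4 ALGORITHMS

This section does not use influence diagrams. Let $\Omega$ be any set of total orders of an $n$-element set $V$, and let $T$ be a dialogue with $N$ transcripts on $\Omega$. Write $\pi(x)$ for the rank of $x$ in the unknown order. Put $L=\lceil\log(n+1)\rceil$ and $\lambda=\lceil\log L\rceil$. We assume that $n$ exceeds a suitable constant, since otherwise we can sort $V$.

We shall simulate $T$. Elements that $T$ connects into large groups of similar rank can be located cheaply, because their locations have a short joint description. The remaining questions lie within small groups, which can be sorted. The main difficulty is that we do not know which case applies to a given question.

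### 4.1 BOXES

The *dyadic intervals* of depth $k$, for $0\le k\le L$, are the intervals $(i2^{L-k},(i+1)2^{L-k}]$ inside $(0,2^L]$. Let $\theta$ be the directed graph of the answers that $T$ receives on $\pi$, with arcs from earlier to later elements.

Keep only the arcs whose endpoints have ranks in a common interval of depth $k$, and let $\mathcal P_k$ be the resulting partition of $V$ into weakly connected components.

**Definition 5.** Let $k$ be the least depth at which the part of $\mathcal P_k$ containing $x$ has at most $L$ elements, and let $I(x)$ be the interval of depth $k$ containing $\pi(x)$. The family $(I(x))_{x\in V}$ is the *box* of $\pi$.

The following proof adapts the counting by degree sequences in [Graham et al., 1980].

**Lemma 2.** *The orders in $\Omega$ have at most $N2^{O(n\lambda)}$ different boxes.*

*Proof.* Fix $\theta$. Choose forests $F_L\subseteq\dots\subseteq F_0$ in $\theta$ such that the components of $F_k$ are the parts of $\mathcal P_k$. Label each forest arc with the largest $k$ for which it belongs to $F_k$. Record the multiset of pairs (tail, label) and the multiset of pairs (head, label). There are at most $\binom{n(L+2)}{n}^2=2^{O(n\lambda)}$ records.

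The record determines the partitions. Indeed, let $\pi'$ have the same $\theta$ and the same record, and let $g(x)$ be the index of the depth-$k$ interval containing $\pi(x)$. Then

$$\sum_{(x,y)\in F'_k}\big(g(y)-g(x)\big)=\sum_{(x,y)\in F_k}\big(g(y)-g(x)\big)=0.$$

All terms are nonnegative, so every arc of $F'_k$ lies within a part of $\mathcal P_k$. By symmetry, $\mathcal P'_k=\mathcal P_k$.

Call a part large if it has more than $L$ elements. The inclusion-minimal large parts are disjoint. Record the rank of one canonically chosen element in each, which gives at most $n^{n/L}\le2^n$ possibilities. This determines the dyadic interval of every large part of every $\mathcal P_k$. One further bit per element determines the box. □

### 4.2 PIVOTS AND SEGMENTS

Ranks are unknown, so we locate elements relative to one another. The structure below is a variant of the weight-balanced B-tree [Arge and Vitter, 2003] in which elements may stay at internal nodes.

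Some elements are *placed*, meaning that their mutual order is known. Some placed elements are *pivots*, each with a *level* $0,1,2,\dots$ that never decreases. Initially there are only two artificial pivots, of infinite level and with ranks $0$ and $n+1$.

A *segment of level $k$* is an interval $(z,z']$ between consecutive pivots of level at least $k$. Its children are the segments of level $k-1$ inside it. Segments of level $0$ are *gaps*. Segments of different levels are regarded as different even if they coincide as intervals.

Each $x$ has a *home* $W(x)$, a segment known to contain it. Initially this is the single segment of level $L$. We say that $x$ is *located* in its home and in all ancestors of its home. The *load* of a segment is the number of elements located in it. An element is placed, by binary search, exactly when its home becomes a gap.

Put $c_k=L^{2k+4}$. Whenever an element has moved to a lower home, we apply the following rules until neither applies, always at the lowest possible level.

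**Rule 3.** If a segment $W$ of level $k$ has load at least $c_k$, cut it as follows.

i) Among the elements with home $W$, select every $(c_k/L)$-th in order. Place each of these and make it a pivot of level $k$, unless it is a pivot already.

ii) If $k\ge1$, scan the former children of $W$ from left to right. Whenever their former loads have accumulated to at least $c_k/L$, raise the next pivot between children to level $k$ and restart the count.

**Rule 4.** If a segment of level $k\ge1$ has more than $L^5$ children, raise the middle pivot between children to level $k$.

When the home of $x$ is cut, we find the piece containing $x$ by binary search. That piece, at the same level, becomes its home. An element *witnesses* a cut at level $k$ if a rule application cuts a segment of level $k$ in which the element was located. Every such event after the element's first at that level is a *repeat*.

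**Lemma 3.** *There are $O(n/L^3)$ real pivots, none of level $L$ or more, and there are $O(n)$ repeats in total. If elements are moved to lower homes $m$ times outside Rules 3 and 4, maintaining the structure takes $O((n+m)\lambda)$ questions.*

*Proof.* Loads at level $k$ increase only at times when all of them are below $c_k$. By induction, an application of Rule 3 selects at most $2L$ elements, so these loads never exceed $c_k+2L\le2c_k$. Rule 3 therefore creates or raises at most $4L$ pivots. Each piece has load at most $2c_k/L+c_{k-1}\le3c_k/L$, with $c_{-1}=0$.

Call a cut at level $k$ *primary* if Rule 3 is applied at that level. Consider a primary cut of $W$. All its witnesses that have seen an earlier primary cut at this level were located in a single piece of the last such cut around $W$. There are at most $3c_k/L$ of them. So at least $c_k/2$ elements witness their first primary cut at level $k$, and there are at most $2n/c_k$ such cuts.

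Let $p_k$ count the real pivots that ever have level at least $k$. Sum, over the segments of level $k$, the number of children in excess of $L^5/2$. A new child raises this sum by at most one, cuts do not raise it, and Rule 4 lowers it by $L^5/2$. So Rule 4 is applied at most $2p_{k-1}/L^5$ times at level $k$. With $p_{-1}=0$,

$$p_k\le\sum_{j\ge k}\frac{8Ln}{c_j}+\frac{2p_{k-1}}{L^5}.$$

Induction gives $p_k\le32Ln/c_k$, which proves the claims about pivots.

For each $k$, each of the following three counts is $O(n/L)$.

- Witnesses of a second or later primary cut at level $k$: at most $(2n/c_k)(3c_k/L)$.
- Witnesses of Rule 4 at level $k$: at most $(2p_{k-1}/L^5)\,2c_k$.
- Witnesses of lower cuts caused by Rule 3 at level $k$: at most $(2n/c_k)\,2L\sum_{j<k}2c_j$.

Any other repeat is an element's first primary cut at some level, and it can be charged to an earlier event of the second or third kind at that level. Summing over the levels gives $O(n)$ repeats.

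Selection in Rule 3 costs $O(\lambda)$ per element with home $W$, by recursive use of linear selection [Blum et al., 1973]. Finding a new home after a cut also costs $O(\lambda)$. Each such expense belongs to a repeat or to the first cut that an element witnesses at the level of its current home. There are $O(n+m)$ of these. Placing costs $O(L)$ for an element selected in Rule 3 and $O(\log c_0)=O(\lambda)$ for any other element. □

### 4.3 PROBES

We locate elements by weighted search. This combines the search in [Fredman, 1976] with multiplicative weights [Littlestone and Warmuth, 1994]. A related use of threshold questions appears in [Gao et al., 1991].

A *hypothesis* consists of a box of some order in $\Omega$ and an increasing assignment $\rho$ of ranks to the pivots. Initially all boxes have equal weight, with total weight $1$. When a pivot is created, each hypothesis is replaced by its at most $n$ extensions, each receiving $1/n$ of its weight. The *true* hypothesis consists of the box of $\pi$ and the true ranks.

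Let $W(x)=(z,z']$, and consider a hypothesis with $I(x)=(\alpha,\beta]$.

- If $\rho(z)<\alpha$, its *target* is the gap $(u,u']$ with $\rho(u)<\alpha\le\rho(u')$.
- Otherwise, if $\rho(z')>\beta$, its target is the gap $(u,u']$ with $\rho(u)\le\beta<\rho(u')$.

The hypothesis is *active* for $x$ if it has a target inside $W(x)$.

We call $x$ *closed* if $W(x)\subseteq I(x)$ under the true hypothesis, and *open* otherwise. A closed element stays closed. If $x$ is open, the true hypothesis is active for $x$. Fix an integer $t\ge2$.

**Rule 5.** To *probe* an unplaced element $x$, let $w$ be the weight of the hypotheses active for $x$.

i) Divide $W(x)$ at pivots into $O(2^t)$ intervals, each of which is a single gap or contains targets of total weight at most $2^{-t}w$. Find the interval $J$ containing $x$.

ii) If $J$ is a gap, make it the home of $x$.

iii) Otherwise, multiply the weights of the active hypotheses with target in $J$ by $2^{t-1}$, and halve the weights of the other active hypotheses. Among the maximal segments below or equal to $W(x)$ that lie inside $J$, find the one containing $x$ and make it the home of $x$.

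The division in i) is obtained by isolating the gaps at which the cumulative target weight reaches a new multiple of $2^{-t}w$. If $w=0$, take $J=W(x)$. In iii) there are at most $2L^5$ maximal segments at each level. Apart from the maintenance in Lemma 3, a probe therefore costs $t+O(\lambda)$ questions.

**Lemma 4.** *At most $\log N/(t-1)+O(n\lambda)$ probes are made on open elements.*

*Proof.* After iii) the active hypotheses weigh at most $w/2+w/2$. Hence the total weight never exceeds $1$.

Case ii) occurs at most $n$ times. Suppose the true hypothesis is halved, and its target $(u,u']$ comes from $\alpha$. Then $x>u$ and the target is not in $J$, so $J$ begins at or after $u'$. From then on, the left end of $W(x)$ has rank at least $\alpha$. If the target comes from $\beta$, then $x<u'$, so $J$ ends at or before $u$, and the right end has rank at most $\beta$ from then on. Thus the true hypothesis is halved at most $2n$ times.

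Every other probe of an open element multiplies its weight by $2^{t-1}$. If there are $q$ such probes, Lemma 2 gives

$$2^{(t-1)q}\le N2^{O(n\lambda)}\cdot n^{p_0}\cdot2^{2n}.$$

Since $p_0=O(n/L^3)$, the claim follows. □

### 4.4 THE DIALOGUE

A question of $T$ is *free* if its answer follows from the answers already received. Otherwise it is *paid*. Let $E$ be the undirected graph of the paid questions so far.

A *cluster* at a segment $W$ is a component of the subgraph of $E$ induced by the elements located in $W$. Any two clusters are nested or disjoint. The *grade* of a cluster $Q$ is $\lfloor\log|Q|\rfloor$. For $0\le r\le\lambda$, an *$r$-block* is a maximal cluster of grade $r$. The $r$-blocks are disjoint. Each carries a sorted list of some of its members, initially empty.

**Rule 6.** After each change (a new edge, a probe, or an application of Rule 3 or 4), recompute the blocks. If a new $r$-block $B'$ shares at least $2^r$ elements with an old $r$-block $B$, it inherits the list of $B$, restricted to $B'$. Otherwise its list is empty.

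There is at most one such $B$, because $|B'|<2^{r+1}$. The rule asks no questions.

In a paid question the two homes are not disjoint, so one is equal to or an ancestor of the other. Name the elements $a$ and $b$ so that $b$ is located in $W(a)$. Then $a$ is unplaced, since otherwise both would be placed and the question would be free.

**Rule 7.** On a paid question:

i) Add the edge $ab$ to $E$.

ii) For every $r$, insert $a$ and $b$ by binary search into the lists of their $r$-blocks, where these exist. Ask the question itself.

iii) Probe $a$.

**Lemma 5.** *There are $O(n\lambda)$ paid questions in which $a$ is closed.*

*Proof.* For closed $x$, let $Z(x)$ be the highest segment in which $x$ is located and which lies inside the true interval $I(x)$. Let $Q(x)$ be the cluster of $x$ at $Z(x)$. Every edge of $E$ comes from $\theta$, so $|Q(x)|\le L$.

Consider a paid question with $a$ closed. The elements $a$ and $b$ are adjacent in $\theta$ and both have ranks in $I(a)$. They therefore share a component in $I(a)$ and in every larger dyadic interval, so $I(b)=I(a)$. It follows that $b$ is closed, that $Z(b)=Z(a)$, and that $Q(a)=Q(b)$ after step i).

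Let $r\le\lambda$ be the grade of this cluster. Then $a$ and $b$ lie in the same $r$-block. They are not both on its list, since the question is paid. Charge the question to one of them that is inserted into this list in step ii).

As long as $Z(x)$ is not cut, it can only be replaced by an ancestor, so $Q(x)$ can only grow. If the grade of $Q(x)$ is $r$ both before and after such a change, the old and new $r$-blocks of $x$ share the old $Q(x)$, which has at least $2^r$ elements. By Rule 6, $x$ then stays on the list once it is there. Hence $x$ is charged at most $\lambda+1$ times in any period without a cut of $Z(x)$.

The level of $Z(x)$ never decreases. It rises to $k$ only when the segment of level $k$ in which $x$ is located is cut. Every later cut of $Z(x)$ at that level is then a repeat. So all cuts of $Z(x)$ are repeats, except possibly one at its initial level. By Lemma 3 there are $O(n)$ periods over all elements, and hence $O(n\lambda)$ charges. □

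The rules above give the following theorem.

**Theorem 2.** *Let $T$ be a dialogue on $n\ge4$ elements with $N$ transcripts on a set $\Omega$ of total orders, and let $0<\delta\le1$. There is a deterministic dialogue that, on every order in $\Omega$, asks at most*

$$(1+\delta)\log N+O\big(\delta^{-1}n(\log\log n)^3\big)$$

*questions, and whose answers imply all the answers received by $T$. The implied constant is absolute.*

*Proof.* Simulate $T$, using Rule 7 for the paid questions. By Lemmas 4 and 5, their number is

$$P\le\frac{\log N}{t-1}+O(n\lambda).$$

Step ii) makes $O(\lambda)$ insertions into lists of length below $2^{\lambda+1}$, at a cost of $O(\lambda^2)$ questions. Including the probes and Lemma 3, the total is at most $P(t+\kappa\lambda^2)+O(n\lambda)$ for an absolute constant $\kappa$. Choose $t=1+\lceil(\kappa+1)\lambda^2/\delta\rceil$. Then $t+\kappa\lambda^2\le(1+\delta)(t-1)$ and $t=O(\lambda^2/\delta)$, which gives the bound. □

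**Corollary 1.** *Let a PID have $n\ge4$ decisions and observable variables, and $N$ scenarios. Let $q^*$ be the least worst-case number of questions in a dialogue that resolves it. For every $0<\delta\le1$,*

$$\log N\le q^*\le(1+\delta)\log N+O\big(\delta^{-1}n(\log\log n)^3\big).$$

*In particular, $q^*=(1+o(1))\log N$ whenever $\log N/(n(\log\log n)^3)\to\infty$.*

*Proof.* By Theorem 1, each transcript of a resolving dialogue is consistent with only one scenario, so there are at least $N$ transcripts. For the upper bound, apply Theorem 2 to the ball dialogue, with $\Omega$ the set of admissible orders. The last claim follows by letting $\delta$ tend to zero slowly. □

## 5 CONCLUSION

The admissible orders of a PID split uniquely into scenarios. The logarithm of their number determines the length of the best resolving dialogue, up to a factor $1+\delta$ and an additive term that is nearly linear in $n$. The upper bound holds in the worst case, uses no randomization, and applies to arbitrary comparison trees.

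Two questions remain open. Example 3 shows that an additive term of order $n$ is unavoidable, but we do not know whether the factor $(\log\log n)^3$ can be removed. Moreover, while the ball dialogue runs in polynomial time, the shortened dialogue maintains exponentially many weights. We do not know whether comparably few questions can be selected in polynomial time.
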